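\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{fullpage}
\allowdisplaybreaks

\newcommand{\ve}{{\bf e}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vq}{{\bf q}}
\newcommand{\vr}{{\bf r}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vP}{{\bf P}}
\newcommand{\vQ}{{\bf Q}}
\newcommand{\vY}{{\bf Y}}
\newcommand{\vC}{{\bf C}}
\newcommand{\vV}{{\bf V}}
\newcommand{\vH}{{\bf H}}
\newcommand{\vl}{{\bm \ell}}
\newcommand{\vpi}{{\bm \pi}}
\newcommand{\hl}{{\hat{\ell}}}
\newcommand{\RE}{{\text{\rm RE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\LH}{{LadderHedge}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Adapting to Every Competitor with No Iterated Logarithm: LadderHedge}
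\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider prediction with expert advice against an unknown convex combination of experts.
AdaNormalHedge \citep{LS15} and Squint \citep{KE15} adapt both to the relative entropy $D$ between the competitor and a prior
and to the size of the instantaneous regrets $r$, and both pay an iterated logarithm for doing so.
We give a parameter-free algorithm, {\LH}, that does not.
At all times its regret is at most $\sqrt{2VD}+O(\sqrt{H}+D+1)$ and at most $\sqrt{2CD}+O(\sqrt{C})$.
Here $V\le H\le C$ are the cumulative values of $r^2$, $r^2(1+\frac13\ln\frac1{|r|})^a$ and $|r|$, averaged under the competitor,
and $a$ is any fixed number in $(1,2]$.
Neither bound involves the horizon or the number of experts.
We also prove that the first bound is impossible for $a=1$ and that its constant $\sqrt2$ is optimal.
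Finally, we show that every algorithm with Squint's guarantee suffers regret of order $\sqrt{t\ln\ln t}$ in the worst case
for infinitely many $t$, even with two experts,
and we give a family of algorithms that interpolates between that guarantee and ours.
\end{abstract}

\section{Introduction}
In the expert problem \citep{LW94,FS97}, a player repeatedly spreads a unit of weight over $N$ experts
and pays the weighted average of their losses.
Over $T$ rounds the optimal regret is of order $\sqrt{T\ln N}$.
Much later work has refined the two factors in this bound.
The factor $\ln N$ can be replaced by the relative entropy $D$ between the competitor and a prior,
which is small when many experts are good \citep{CFH09,CV10}.
The factor $T$ can be replaced by a quantity that grows only when the loss of the player differs from that of the competitor's experts \citep{GSE14}.

\citet{LS15} obtained both refinements at once.
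Their algorithm AdaNormalHedge has regret of order $\sqrt{C(D+\ln\ln T+\ln\ln N)}$,
where $C$ sums the absolute values of the instantaneous regrets.
The Squint algorithm of \citet{KE15} has regret of order $\sqrt{V(D+\ln\ln V)}+D$, where $V\le C$ sums their squares.
In Squint, the iterated logarithm is the cost of spreading a prior over the possible orders of magnitude of the learning rate.
Because of such terms, neither guarantee implies the optimal worst-case rate.

We ask when this cost can be avoided.
Our new algorithm, {\LH}, improves the main theorem of \citet{LS15} in two ways (Section~\ref{sec:alg}).
\begin{enumerate}
\item Both iterated logarithms are replaced by an absolute constant, and the leading constant drops from $\sqrt3$ to $\sqrt2$.
\item The bound becomes almost second order, still with no iterated logarithm.
The relative entropy multiplies only $V$.
The other square-root term is $\sqrt H$, where $H$ sums $r^2(1+\frac13\ln\frac1{|r|})^a$ over the instantaneous regrets $r$,
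and $a>1$ can be arbitrarily close to $1$.
\end{enumerate}
These bounds imply small-loss, stochastic and sleeping expert guarantees that are free of the horizon
(Sections~\ref{sec:alg} and~\ref{sec:sleeping}).

In Section~\ref{sec:lower} we show that the second improvement is sharp.
No algorithm achieves it with $a=1$, even for two experts, and its leading constant cannot be lowered.
We also prove that a second order bound with an overhead of $o(\ln T)$ is incompatible with regret $O(\sqrt t)$ at all times $t$.
So no algorithm has both Squint's guarantee and ours.
A version of {\LH} with one parameter moves between the two, and recovers the $\ln\ln T$ form of Squint's bound at one end of its range.

\paragraph{Related work.}
Table~\ref{tab:compare} lists the closest results.
For bounds that depend on $T$ rather than on the data, the iterated logarithm is known to be unnecessary \citep{CV10,OP16,NBCOR21}.
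\citet{O26} obtains such a bound from a data-independent version of Squint.
\citet{FHPQW26} and \citet{L26} prove second order quantile bounds in which all experts share one variance.
That variance is not comparable with $V$, and their bounds contain $\ln N$ or $\ln\ln T$.

The recent work of \citet{S26} on online convex optimization is closest to our first improvement.
It mixes logarithmically many base learners and obtains a first order bound with no dependence on $T$.
On the simplex, up to the scale of the gradients, this gives regret $O(\sqrt{C\ln N}+\ln N)$.
Thus it was already known that $\ln\ln T$ can be removed from a first order bound with complexity term $\ln N$.
What we add is the relative entropy in place of $\ln N$, the passage from $C$ to $V$ and $H$, and the lower bounds.

Our two-layer design with penalized losses follows \citet{CLW21}.
Our base learners combine the Prod update \citep{CMS07,GSE14},
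a mixture of learning rates as in \citet{KE15},
and the normalization used in multi-scale exponential weights \citep{BDHN19,CLW21}.
The main new ingredient is the master algorithm.

\begin{table}[t]
\caption{Order of the regret to a competitor at relative entropy $D$ from the prior}
\label{tab:compare}
\begin{center}
\begin{small}
\def\arraystretch{1.3}
\begin{tabular}{|c|c|}
\hline
Algorithm & Regret (constants omitted) \\
\hline
{\LH} (this work) & $\min\big\{\sqrt{C(D+1)},\ \sqrt{VD}+\sqrt H+D\big\}$ \\
\hline
AdaNormalHedge \citep{LS15} & $\sqrt{C(D+\ln\ln T+\ln\ln N)}$ \\
\hline
Squint \citep{KE15} & $\sqrt{V(D+\ln\ln V)}+D$ \\
\hline
Coin betting \citep{OP16} & $\sqrt{T(D+1)}$ \\
\hline
\citet{S26}, unit gradient scale & $\sqrt{C\ln N}+\ln N$ \\
\hline
\end{tabular}
\end{small}
\end{center}
\end{table}

\section{The Expert Problem and AdaNormalHedge}\label{sec:setup}
On round $t=1,2,\ldots$ the player picks a distribution $\vp_t$ over $N$ experts.
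The adversary then reveals $\vl_t\in[0,1]^N$, and the player pays $\hl_t=\vp_t\cdot\vl_t$.
The instantaneous regret to expert $i$ is $r_{t,i}=\hl_t-\ell_{t,i}$, and $R_{T,i}=\sum_{t\le T}r_{t,i}$.
The regret to a distribution $\vu$, called the competitor, is $R(\vu)=\sum_i u_iR_{T,i}$.
The player has a prior $\vq$ with positive coordinates and knows neither $\vu$ nor $T$.
All algorithms are deterministic.

Let $C_{T,i}=\sum_{t\le T}|r_{t,i}|$ and $V_{T,i}=\sum_{t\le T}r_{t,i}^2$.
Theorem~1 of \citet{LS15} states that AdaNormalHedge satisfies
\begin{equation}\label{equ:ANH}
R(\vu)\le\sqrt{3(\vu\cdot\vC_T)\big(\RE(\vu\,\|\,\vq)+\ln B+\ln(1+\ln N)\big)},
\end{equation}
where $B=1+\frac32\sum_iq_i(1+\ln(1+C_{T,i}))$, which can be of order $\ln T$.

We use a third measure, which lies between $V_{T,i}$ and $C_{T,i}$.
For $a\in[1,2]$ define
\begin{equation}\label{equ:phi}
g(s)=\Big(1+\tfrac13\big[\ln\tfrac1s\big]_+\Big)^a,\qquad
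\phi(r)=r^2g(|r|),\qquad
H_{T,i}=\sum_{t=1}^T\phi(r_{t,i}),
\end{equation}
with $\phi(0)=0$.
On $[-1,1]$ the function $\phi$ is convex and $r^2\le\phi(r)\le|r|$ (Lemma~\ref{lem:phi}).

\paragraph{Notation.}
Bold letters are vectors, $\Delta_N$ is the probability simplex, $\ve_i$ is its $i$-th vertex, and $[x]_+=\max\{x,0\}$.
When $\vu$ and $T$ are fixed we abbreviate
\[
D=\RE(\vu\,\|\,\vq)=\sum_iu_i\ln\frac{u_i}{q_i},\qquad C=\vu\cdot\vC_T,\qquad V=\vu\cdot\vV_T,\qquad H=\vu\cdot\vH_T.
\]
Thus $V\le H\le C\le T$. The $O(\cdot)$ notation hides only constants, which may depend on $a$.

\section{A New Algorithm: {\LH}}\label{sec:alg}
Fix $a\in(1,2]$; the reader may take $a=2$.
The algorithm keeps a ladder of \emph{levels} $j=1,2,\ldots$ with scales $\sigma_j=25^j$.
Level $j$ serves the competitors for which $\sqrt H$ (or $\sqrt C$) is about $\sigma_j$.
It measures regret through the penalized function
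\[
f_j(r)=r-\phi(r)/\sigma_j .
\]
Each level runs a base learner with learning rates $\eta^j_m=\tanh(m^2/\sigma_j)$ for $m=1,\ldots,5^j$.

A master combines the levels by following the regularized leader.
Its regularizer has one term for each \emph{pair} of levels.
For $j<k$, let $\rho_{jk}=\sigma_j/\sigma_k$ and $\omega_{jk}(s)=\phi(s)/\sigma_j+s/\sigma_k$.
For $x,x'\ge0$ and $\vP\in\mathbb{R}_+^J$ define
\begin{equation}\label{equ:psi}
\psi_{jk}(x,x')=\int_0^{\rho_{jk}}\frac{[sx-x']_+}{\omega_{jk}(s)}\,ds+\int_{\rho_{jk}}^\infty\frac{[x'-sx]_+}{\omega_{jk}(s)}\,ds,
\qquad
\Psi_J(\vP)=\sum_{j<k\le J}\psi_{jk}(P_j,P_k).
\end{equation}
Algorithm~\ref{alg:LH} gives the full procedure.
A round requires one scalar root per level and one convex program in $O(\ln t)$ variables.
We assume that these are solved exactly.

\begin{algorithm}[t]
\caption{\LH}
\label{alg:LH}
\begin{algorithmic}
\STATE {\bfseries Input:} prior $\vq\in\Delta_N$.
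\FOR{$t=1,2,\ldots$}
\STATE Let $J_t=\max\{1,\lfloor\log_{25}t\rfloor\}$. The levels $j\le J_t$ are \emph{active}.
\STATE If level $j$ has just become active, set $Y_j=0$ and $w^j_{i,m}=q_i$ for all $i$ and $m$.
\STATE For $j\le J_t$, set $\pi^j_{t,i}=\sum_m w^j_{i,m}\exp(-\eta^j_m\lambda_j)$, where $\lambda_j\in\mathbb{R}$ is such that $\vpi^j_t\in\Delta_N$.
\STATE Choose $\vP_t\in\arg\max_{\vP\in\Delta_{J_t}}\{\vP\cdot\vY-\Psi_{J_t}(\vP)\}$.
\STATE Predict $\vp_t=\sum_{j\le J_t}P_{t,j}\vpi^j_t$ and observe $\vr_t$.
\STATE For $j\le J_t$, set $y_{t,j}=\vpi^j_t\cdot\vr_t$ and add $f_j(y_{t,j})$ to $Y_j$.
\STATE For $j\le J_t$ and all $i,m$, set $z^j_{t,i}=f_j(r_{t,i})/(1+1/\sigma_j)$ and multiply $w^j_{i,m}$ by $1+\eta^j_mz^j_{t,i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K=\sum_{n\ge2}n^{-a}\big(3+\ln(1+n^a)\big)$ and $\kappa=K+3$.
For every loss sequence, every $T$ and every $\vu\in\Delta_N$, {\LH} satisfies
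\begin{equation}\label{equ:second}
R(\vu)\le\sqrt{2VD}+14\sqrt{\kappa H}+2D+25\kappa
\end{equation}
and also
\begin{equation}\label{equ:first}
R(\vu)\le\sqrt{2CD}+14\sqrt{\kappa C}.
\end{equation}
Here $\kappa\le7$ for $a=2$, and in general $\kappa$ is at most an absolute constant times $(a-1)^{-2}$.
\end{theorem}

We first discuss what the bounds say.
A sketch of the proof ends this section, and the complete proof is in Appendix~\ref{app:main}.

By the Cauchy-Schwarz inequality, \eqref{equ:first} implies $R(\vu)\le\sqrt{3C(D+196\kappa)}$.
This is \eqref{equ:ANH} with a constant in place of $\ln B+\ln(1+\ln N)$.
The constant is not optimized and exceeds $\ln\ln T$ at any practical horizon.
The gain is in the order of growth and in the coefficient of $D$.

Bound~\eqref{equ:second} goes further.
\citet{LS15} remark that their analysis extends to $C^{(d)}=\sum_{t,i}u_i|r_{t,i}|^d$ for $d\in[0,1]$, and that it breaks down at $d=2$.
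With $a=2$ we have $\phi(r)\le(1+\frac1{2-d})^2|r|^d$ on $[-1,1]$.
Hence one algorithm ensures
\[
R(\vu)=O\Big(\sqrt{C^{(d)}\big(D+(2-d)^{-2}\big)}+D+1\Big)\qquad\text{for all }d\in[0,2)\text{ at once}.
\]

The usual consequences for easy data now hold with no hidden dependence on $T$ or $N$.

\begin{corollary}\label{cor:easy}
Let $\Gamma(\vu)=\sqrt{2\RE(\vu\,\|\,\vq)}+14\sqrt\kappa$. {\LH} satisfies the following.
\begin{enumerate}
\item With $L=\sum_{t\le T}\vu\cdot\vl_t$, we have $R(\vu)\le\Gamma(\vu)\sqrt{2L}+\Gamma(\vu)^2$.
\item If the loss vectors are independent and $\E[\ell_{t,i}-\ell_{t,i^*}]\ge\alpha>0$ for all $t$ and all $i\ne i^*$,
then $\E[R_{T,i^*}]\le\Gamma(\ve_{i^*})^2/\alpha$ for all $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the argument of \citet{GSE14} and \citet[Theorem~2]{LS15}.
Since $|r_{t,i}|\le r_{t,i}+2\ell_{t,i}$, bound \eqref{equ:first} gives $R(\vu)\le\Gamma(\vu)\sqrt{R(\vu)+2L}$, which yields the first claim.
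For the second, let $S=\E\sum_{t\le T}(1-p_{t,i^*})$.
Since $|r_{t,i^*}|\le1-p_{t,i^*}$, Jensen's inequality gives $\alpha S\le\E[R_{T,i^*}]\le\Gamma(\ve_{i^*})\sqrt S$.
Hence $\sqrt S\le\Gamma(\ve_{i^*})/\alpha$, and the claim follows.
\end{proof}

For example, take a uniform prior and let $L_\epsilon$ be the loss of the $\lceil\epsilon N\rceil$-th best expert.
The regret to that expert is $O(\sqrt{L_\epsilon\ln(e/\epsilon)}+\ln(e/\epsilon))$ for all $\epsilon\in(0,1]$ and all $T$.

\paragraph{Comparison to Squint \citep{KE15}.}
The leading term of Squint's bound is $2\sqrt{V(D+\ln\ln V)}$ or $2\sqrt{V(D+\ln\ln T)}$, depending on its prior over learning rates.\footnote{
The original statements are for competitors obtained by conditioning $\vq$ on a subset.
See \citet{O26} for a statement with general $\vu$.}
Apart from the better coefficient of $\sqrt{VD}$, bound \eqref{equ:second} replaces $V\ln\ln V$ by $H$.
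The function $v\mapsto(1+\frac13\ln v)^a$ is concave on $[1,\infty)$, so Jensen's inequality with weights $u_ir_{t,i}^2$ gives
\[
H\le V\Big(1+\tfrac13\ln\tfrac CV\Big)^a .
\]
Our overhead therefore depends on the typical size of an instantaneous regret, and not on the length of the game.
It is a constant whenever $V=\Omega(C)$.
It can exceed Squint's overhead when most of $V$ comes from very small instantaneous regrets.
Section~\ref{sec:lower} shows that every algorithm satisfying \eqref{equ:first} must exceed Squint's bound on some sequences.

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
The main step is to show that the master keeps $Y_j\le K\sigma_j$ for \emph{every} level $j$.
A master based on a prior over the levels would give about $\sigma_j\ln j$, and this $\ln j$ is the iterated logarithm.

The player's loss is the $\vP_t$-average of the levels' losses, so $\sum_jP_{t,j}y_{t,j}=0$.
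A round can therefore be split into transfers between pairs of levels.
The term $\psi_{jk}$ has enough curvature for the penalties of levels $j$ and $k$ to pay for any transfer between them.
It follows that $Y_j$ never exceeds $\Psi_J(\ve_j)$.
The pair $\{j,k\}$ contributes about $\sigma_jn^{-a}\ln n$ to $\Psi_J(\ve_j)$, where $n=|j-k|+1$.
The factor $n^{-a}\ln n$ depends only on the distance between the two levels, and it is summable when $a>1$.

By concavity of $f_j$, the bound on $Y_j$ passes to the base learner of level $j$.
This gives $R(\vu)\le\sqrt{2VD}+2D+7H/\sigma_j+\kappa\sigma_j$ for every $j$, and we choose the best $j$.

\section{Sleeping Experts and Regret on Intervals}\label{sec:sleeping}
Suppose that before round $t$ each expert announces a confidence $I_{t,i}\in[0,1]$, not all zero \citep{BM07}.
The player must give no weight to an expert with zero confidence, and the instantaneous regret becomes $r_{t,i}=I_{t,i}(\hl_t-\ell_{t,i})$.
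We apply the standard reduction \citep{GSE14,LS15}.
Let $\bar\vp_t$ be the distribution computed by Algorithm~\ref{alg:LH}, play $p_{t,i}\propto I_{t,i}\bar p_{t,i}$, and update with the new $\vr_t$.

\begin{theorem}\label{thm:sleeping}
With this modification, and with $R(\vu),C,V,H$ defined from the new $\vr_t$,
bounds \eqref{equ:second} and \eqref{equ:first} hold for confidence-rated experts.
\end{theorem}

For sleeping experts, $I_{t,i}\in\{0,1\}$.
If expert $i$ has been awake on $T_i$ rounds, then $C_{T,i}\le T_i$, and so at all times
\[
R_{T,i}\le\sqrt{2T_i\ln(1/q_i)}+14\sqrt{\kappa T_i}.
\]

To control the regret on intervals, create for each $\tau$ and $i$ a copy of expert $i$ that is awake from round $\tau$ on \citep{FSSW97},
and give it prior $q_i/(\tau(\tau+1))$.
The weights of copies that have never been awake do not change, so these copies can be stored as one expert.
Then \eqref{equ:second} and \eqref{equ:first} hold on every interval $[t_1,t_2]$,
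with all sums restricted to the interval and with $D$ replaced by $D+\ln(t_1(t_1+1))$.
The corresponding bound of \citet{LS15} has an additional term of order $\ln\ln t_2$.

\section{Limits of Second Order Bounds}\label{sec:lower}
Can $H$ be replaced by $V$ in \eqref{equ:second}?
The next theorem shows that even the exponent $a=1$ is out of reach.

\begin{theorem}\label{thm:lower}
Each guarantee below is understood to hold for all loss sequences.
\begin{enumerate}
\item Let $N=2$ and define $H_{t,i}$ with $a=1$.
There is no algorithm and constant $A$ such that $R_{t,i}\le A\sqrt{1+H_{t,i}}$ for all $t$ and $i$.
\item Let $N=2$ and $T=16^m$, where $m$ and $A$ are positive integers. If an algorithm ensures
\[
R_{t,2}\le A\sqrt t\qquad\text{and}\qquad R_{t,1}\le\sqrt{\Lambda\big(V_{t,1}+\sqrt T\big)}\qquad\text{for all }t\le T,
\]
then $\Lambda\ge e^{-42A^2}\log_2T-4$.
\item Let $0\le\beta<\sqrt2$ and $c>0$, and let the prior be uniform.
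No algorithm ensures $R(\vu)\le\beta\sqrt{VD}+c(\sqrt T+D)$ for all $N$, $T$ and $\vu$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and part~1, a bound of the form \eqref{equ:second} is achievable \emph{if and only if} $a>1$.
By part~3, its leading constant is optimal.

Part~2 says that regret $O(\sqrt t)$ at all times forces a second order overhead $\Lambda=\Omega(\ln T)$.
{\LH} nearly matches this, since $\phi(r)\le g(1/T)(r^2+T^{-2})$ gives $\Lambda=O(\ln^aT)$ for any $a>1$.
Conversely, Squint's guarantee gives $\Lambda=O(\ln\ln T)$, which forces $A^2=\Omega(\ln\ln T)$.
So for all large $T=16^m$, any algorithm with that guarantee has regret $\Omega(\sqrt{t\ln\ln T})$ on some sequence of length $t\le T$.
These lengths $t$ tend to infinity with $T$, because the regret is at most $t$.

The proof is in Appendix~\ref{app:lower}.
Parts~1 and~2 exploit the tension between regret $O(\sqrt t)$ to one expert and much smaller regret to another benchmark,
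a theme that goes back to \citet{EKMW08}.
At every time scale, the player must risk some regret to expert~1 in case expert~2 pulls ahead.
Our adversary collects this amount at each scale in turn.
Part~3 adapts the random-loss argument for quantile regret of \citet{NBCOR21}.

Although the two kinds of guarantee cannot be combined, one can interpolate between them.

\begin{theorem}\label{thm:tradeoff}
Let $M$ be a positive integer, and define $\phi$ and $H$ using $g(s)=\big(1+\frac1{3M}[\ln\frac1s]_+\big)^a$ with $a\in(1,2]$.
There is an algorithm that satisfies \eqref{equ:second} and \eqref{equ:first} for all $T$ and $\vu$, with $\kappa=3+25(K+\ln M)$.
\end{theorem}

For constant $M$ this is Theorem~\ref{thm:main} up to constants.
For $M=\lceil\ln T\rceil$ we have $H\le2V+2$ up to round $T$.
Then \eqref{equ:second} becomes $\sqrt{2VD}+2D+O(\sqrt{V\ln\ln T}+\ln\ln T)$,
which is the $\ln\ln T$ form of Squint's bound with the optimal coefficient of $\sqrt{VD}$.
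This choice of $M$ uses an upper bound on $\ln T$.
The proof is in Appendix~\ref{app:tradeoff}.

\begin{thebibliography}{99}

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Bubeck et~al.(2019)]{BDHN19}
S.~Bubeck, N.~R. Devanur, Z.~Huang, and R.~Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Chaudhuri et~al.(2009)]{CFH09}
K.~Chaudhuri, Y.~Freund, and D.~Hsu. A parameter-free hedging algorithm. In \emph{NIPS}, 2009.

\bibitem[Chen et~al.(2021)]{CLW21}
L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.

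\bibitem[Chernov and Vovk(2010)]{CV10}
A.~Chernov and V.~Vovk. Prediction with advice of unknown number of experts. In \emph{UAI}, 2010.

\bibitem[Even-Dar et~al.(2008)]{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Freund et~al.(1997)]{FSSW97}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem[Freund et~al.(2026)]{FHPQW26}
Y.~Freund, N.~J.~A. Harvey, V.~S. Portella, Y.~Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

\bibitem[Gaillard et~al.(2014)]{GSE14}
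P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem[Harris(1960)]{H60}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Koolen and van Erven(2015)]{KE15}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.

\bibitem[Luo(2026)]{L26}
H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.

\bibitem[Luo and Schapire(2015)]{LS15}
H.~Luo and R.~E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv:1502.05934, 2015.

\bibitem[Matou\v{s}ek and Vondr\'ak(2008)]{MV08}
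J.~Matou\v{s}ek and J.~Vondr\'ak. \emph{The Probabilistic Method}. Lecture notes, Charles University, 2008.

\bibitem[Negrea et~al.(2021)]{NBCOR21}
J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona, and D.~M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In \emph{NeurIPS}, 2021.

\bibitem[Orabona(2026)]{O26}
F.~Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.

\bibitem[Orabona and P\'al(2016)]{OP16}
F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016.

\bibitem[Sakaue(2026)]{S26}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\end{thebibliography}

\appendix

\section{Complete Proofs of Theorems~\ref{thm:main} and~\ref{thm:sleeping}}\label{app:main}
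We use five lemmas. The first four concern $\phi$ and the master.
So that they also serve for Theorem~\ref{thm:tradeoff}, we prove them in a slightly more general setting:
\begin{equation}\label{equ:general}
g(s)=\Big(1+\tfrac1{3M}\big[\ln\tfrac1s\big]_+\Big)^a,\qquad \sigma_1\ge25,\qquad\sigma_{j+1}=25^M\sigma_j,
\end{equation}
where $M$ is a positive integer.
The functions $\phi$, $f_j$, $\omega_{jk}$, $\psi_{jk}$ and $\Psi_J$ are defined from these as before.
Theorem~\ref{thm:main} uses $M=1$ and $\sigma_1=25$.

\begin{lemma}\label{lem:phi}
Let $a\in[1,2]$. On $(0,\infty)$, the function $g$ is nonincreasing, while $s^{2/3}g(s)$ and $\phi(s)$ are nondecreasing.
Also $g(ss')\le g(s)g(s')$, and $g(25^{-Mn})\ge(1+n)^a$ for $n\ge0$.
On $[-1,1]$, the function $\phi$ is convex and $r^2\le\phi(r)\le|r|$.
\end{lemma}
\begin{proof}
The function $g$ is continuous and equals $1$ on $[1,\infty)$.
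For $s\in(0,1)$ put $c=\frac1{3M}$ and $v=1+c\ln\frac1s\ge1$. Then
\[
\frac{sg'(s)}{g(s)}=-\frac{ac}{v}\in\Big[-\frac23,0\Big],\qquad
\phi''(s)=v^{a-1}(2v-3ac)+a(a-1)c^2v^{a-2}\ge0 .
\]
The first relation gives the monotonicity claims.
The second gives convexity, since $\phi$ is even and $\phi'(0)=0$.
Convexity and $\phi(1)=1$ give $\phi(r)\le|r|$, and $g\ge1$ gives $\phi(r)\ge r^2$.
The two remaining claims follow from $1+x+x'\le(1+x)(1+x')$ for $x,x'\ge0$, and from $\ln25>3$.
\end{proof}

The next lemma bounds the regularizer at the vertices and shows that the master stays in the interior of the simplex.

\begin{lemma}\label{lem:reg}
Each $\psi_{jk}$ is nonnegative, convex, continuous and positively homogeneous of degree one on $\mathbb{R}_+^2$.
For $j\le J$ we have $\Psi_J(\ve_j)\le K\sigma_j$.
For any $\vY\in\mathbb{R}^J$, every maximizer of $\vP\cdot\vY-\Psi_J(\vP)$ over $\Delta_J$ has positive coordinates.
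\end{lemma}
\begin{proof}
Fix $j<k$ and write $\rho_0=\rho_{jk}$, $\omega=\omega_{jk}$ and $\gamma=g(\rho_0)$.
By Lemma~\ref{lem:phi}, $\gamma\ge(1+k-j)^a$, and
\begin{align*}
\psi_{jk}(1,0)&=\sigma_j\int_0^{\rho_0}\frac{ds}{sg(s)+\rho_0}\le\sigma_j\int_0^{\rho_0}\frac{ds}{s\gamma+\rho_0}=\sigma_j\frac{\ln(1+\gamma)}{\gamma},\\
\psi_{jk}(0,1)&\le\sigma_j\int_{\rho_0}^\infty\frac{ds}{s^2g(s)}\le\frac{\sigma_j}{\rho_0^{2/3}\gamma}\int_{\rho_0}^\infty\frac{ds}{s^{4/3}}=\frac{3\sigma_k}{\gamma}.
\end{align*}
By \eqref{equ:psi}, $\psi_{jk}$ is Lipschitz in its two arguments with constants $\psi_{jk}(1,0)$ and $\psi_{jk}(0,1)$, so it is finite and continuous.
It inherits nonnegativity, convexity and homogeneity from the integrands.
Both $\ln(1+\gamma)/\gamma$ and $3/\gamma$ decrease in $\gamma$.
Summing over the pairs that contain a given level $j$ therefore gives $\Psi_J(\ve_j)\le K\sigma_j$.

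For $x,x'>0$ and $\rho=x'/x$, definition \eqref{equ:psi} gives
\begin{equation}\label{equ:persp}
\psi_{jk}(x,x')=x\,h(\rho),\quad h(\rho)=\int_{\rho_0}^\rho\frac{\rho-s}{\omega(s)}\,ds,\quad
\nabla\psi_{jk}(x,x')=\Big(-\int_{\rho_0}^\rho\frac{s\,ds}{\omega(s)},\ \int_{\rho_0}^\rho\frac{ds}{\omega(s)}\Big).
\end{equation}
Note that $\omega(s)\le\max\{s,s^2\}$.
As $\rho\to0$, the first partial derivative stays bounded and the second tends to $-\infty$.
As $\rho\to\infty$, the second stays bounded and the first tends to $-\infty$.

Suppose $\vP\in\Delta_J$ has a zero coordinate, and let $\vP^\epsilon=(1-\epsilon)\vP+\epsilon(\frac1J,\ldots,\frac1J)$.
For some pair $j<k$, exactly one of $P_j,P_k$ is zero.
For this pair, $\frac{d}{d\epsilon}\psi_{jk}(P^\epsilon_j,P^\epsilon_k)\to-\infty$ as $\epsilon\downarrow0$.
By convexity, the derivatives of the other terms of $\Psi_J(\vP^\epsilon)$ are bounded above for $\epsilon\le\frac12$.
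So $\vP^\epsilon$ has a larger objective value than $\vP$ for small $\epsilon>0$.
\end{proof}

Write $\Br_\psi(\vQ,\vP)=\psi(\vQ)-\psi(\vP)-\nabla\psi(\vP)\cdot(\vQ-\vP)$ for the Bregman divergence of a function $\psi$.
The third lemma handles a transfer between two levels.

\begin{lemma}\label{lem:pair}
Let $j<k$, $P_j,P_k>0$ and $Q_j,Q_k\ge0$. If $v,v'\in[-1,1]$ and $P_jv+P_kv'=0$, then
\[
Q_jf_j(v)+Q_kf_k(v')\le\Br_{\psi_{jk}}\big((Q_j,Q_k),(P_j,P_k)\big).
\]
\end{lemma}
\begin{proof}
By continuity we may assume $Q_j,Q_k>0$.
Let $\rho=P_k/P_j$ and $\rho'=Q_k/Q_j$, so that $v=-\rho v'$.
With $h$ and $\omega$ as in \eqref{equ:persp}, the right side equals $Q_j\Br_h(\rho',\rho)$.
Define $G(s)=(s-\rho)v'-\Br_h(s,\rho)$. After division by $Q_j$, the claim reads
\begin{equation}\label{equ:pair}
G(\rho')\le\frac{\phi(v)}{\sigma_j}+\frac{\rho'\phi(v')}{\sigma_k}.
\end{equation}
Let $I=[\frac45\rho,\frac65\rho]$.
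Since $\omega$ is nondecreasing and $g$ is nonincreasing, $\omega(s)\le(\frac65)^2\omega(\rho)\le\frac32\omega(\rho)$ on $I$.
As $h''=1/\omega$, we get
\begin{equation}\label{equ:quad}
G(s)\le(s-\rho)v'-\frac{(s-\rho)^2}{3\omega(\rho)}\qquad\text{for }s\in I.
\end{equation}

Suppose first that $\rho'\in I$. Maximizing the quadratic in \eqref{equ:quad} gives
\[
G(\rho')\le\tfrac34\omega(\rho)v'^2\le\frac{\phi(\rho)v'^2}{\sigma_j}+\frac{\rho'v'^2}{\sigma_k}.
\]
Because $|v|\le\rho$, we have $\phi(\rho)v'^2=v^2g(\rho)\le\phi(v)$. Also $v'^2\le\phi(v')$. This proves \eqref{equ:pair}.

Now suppose that $\rho'\notin I$. Since $\phi(\rho)/\rho\le\max\{1,\rho\}$,
\[
\frac{|v'|\,\omega(\rho)}{\rho}\le\frac{\max\{|v'|,|v|\}}{\sigma_j}+\frac{1}{\sigma_k}\le\frac1{25}+\frac1{625}<\frac1{15}.
\]
By \eqref{equ:quad}, at both endpoints of $I$ we have $G\le\frac\rho5\big(|v'|-\frac{\rho}{15\omega(\rho)}\big)\le0$.
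The function $G$ is concave and $G(\rho)=0$, so $G(\rho')\le0$ and \eqref{equ:pair} holds again.
\end{proof}

We can now prove the guarantee of the master.

\begin{lemma}\label{lem:master}
Let $1\le J_1\le J_2\le\cdots$, and let $Y_{t,j}$ be the sum of $f_j(y_{\tau,j})$ over the rounds $\tau\le t$ with $J_\tau\ge j$.
Suppose that on each round $\vP_t$ maximizes $\vP\cdot\vY_{t-1}-\Psi_{J_t}(\vP)$ over $\Delta_{J_t}$,
and that $\vy_t\in[-1,1]^{J_t}$ satisfies $\vP_t\cdot\vy_t=0$.
Then $Y_{t,j}\le K\sigma_j$ for all $t$ and $j$.
\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}\label{equ:invariant}
\vQ\cdot\vY_t\le\Psi_{J_t}(\vQ)\qquad\text{for all }\vQ\in\mathbb{R}_+^{J_t}.
\end{equation}
Taking $\vQ=\ve_j$ and applying Lemma~\ref{lem:reg} then finishes the proof.

Fix a round $t$ and write $J,\Psi,\vP,\vy$ for $J_t,\Psi_{J_t},\vP_t,\vy_t$.
First, $\vQ\cdot\vY_{t-1}\le\Psi(\vQ)$ on $\mathbb{R}_+^J$.
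For $t=1$ this holds because $\vY_0=0$.
For $t>1$ it follows from the induction hypothesis, because a new level has $Y_{t-1,j}=0$ and adds only nonnegative terms to the regularizer.
By Lemma~\ref{lem:reg}, $\vP$ has positive coordinates, so all coordinates of $\vY_{t-1}-\nabla\Psi(\vP)$ are equal.
Hence for $\vQ\in\Delta_J$,
\begin{equation}\label{equ:opt}
\vQ\cdot\vY_{t-1}-\Psi(\vQ)=\vP\cdot\vY_{t-1}-\Psi(\vP)-\Br_\Psi(\vQ,\vP)\le-\Br_\Psi(\vQ,\vP).
\end{equation}

If $\vy=0$ there is nothing more to prove.
Otherwise let $S=\sum_jP_j[y_j]_+=\sum_jP_j[-y_j]_+>0$.
Put $\theta_{jk}=P_k|y_k|/S$ if $y_jy_k<0$ and $\theta_{jk}=0$ otherwise, and let $v_{jk}=\theta_{jk}y_j\in[-1,1]$.
Then $P_jv_{jk}+P_kv_{kj}=0$ for all $j,k$, and $\sum_k\theta_{jk}=1$ whenever $y_j\ne0$.
Since $f_j$ is concave and $f_j(0)=0$, we have $\theta_{jk}f_j(y_j)\le f_j(v_{jk})$, and so $f_j(y_j)\le\sum_{k\ne j}f_j(v_{jk})$.
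Lemma~\ref{lem:pair} now gives
\[
\sum_jQ_jf_j(y_j)\le\sum_{j<k}\big(Q_jf_j(v_{jk})+Q_kf_k(v_{kj})\big)\le\Br_\Psi(\vQ,\vP).
\]
Adding this to \eqref{equ:opt} proves \eqref{equ:invariant} on $\Delta_J$, and homogeneity extends it to $\mathbb{R}_+^J$.
\end{proof}

The last lemma concerns the base learner of a single level of Algorithm~\ref{alg:LH}.
We drop the index $j$, and sums over $t$ run over the rounds up to $T$ on which the level is active.
Note that $|z_{t,i}|\le|r_{t,i}|$, because $\phi(r)\le|r|$.

\begin{lemma}\label{lem:base}
Suppose $\sum_t\vpi_t\cdot\vz_t\le E_0$ with $E_0\ge0$, and let $E=E_0+\frac74\sigma$.
Then $Z=\sum_t\vu\cdot\vz_t$ satisfies
\[
Z\le E+\sqrt{2CD}+\frac{5C}{\sigma}\qquad\text{and}\qquad Z\le E+\sqrt{2VD}+\frac43D+\frac{5V}{\sigma}.
\]
\end{lemma}
\begin{proof}
Let $\xi_m=m^2/\sigma\in(0,1]$, so that $\eta_m=\tanh\xi_m$.
We use the standard facts $\xi\coth\xi\le1+\xi^2/3$, $\ln\cosh\xi\le\xi^2/2$ and $\ln(1\pm\tanh\xi)=\pm\xi-\ln\cosh\xi$.
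Consider the potential
\[
F=\min_{\lambda\in\mathbb{R}}\Big\{\lambda+\sum_{i,m}\frac{w_{i,m}}{\eta_m}e^{-\eta_m\lambda}\Big\}.
\]
Taking $\lambda=0$ shows that initially $F\le\sum_m\coth\xi_m\le\frac{\pi^2}6\sigma+\frac13\sqrt\sigma\le\frac74\sigma$.
The minimizing $\lambda$ is the one that the algorithm uses.
Keeping this $\lambda$ fixed during an update shows that round $t$ increases $F$ by at most $\vpi_t\cdot\vz_t$.
So $F\le E$ at the end.

Fix $m$, write $\eta=\eta_m$ and $\xi=\xi_m$, and let $W=\sum_iq_i\prod_t(1+\eta z_{t,i})$.
Dropping the other learning rates gives $F\ge\min_\lambda\{\lambda+We^{-\eta\lambda}/\eta\}=(1+\ln W)/\eta$.
By Jensen's inequality,
\begin{equation}\label{equ:wealth}
\sum_{t,i}u_i\ln(1+\eta z_{t,i})\le D+\ln W\le D+\eta E .
\end{equation}

We bound the left side from below in two ways. Let $z\in[-1,1]$.
As in coin betting \citep{OP16}, concavity on $[-1,0]$ and on $[0,1]$ gives $\ln(1+\eta z)\ge\xi z-|z|\ln\cosh\xi$.
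Since $\eta\le\xi$, \eqref{equ:wealth} yields
\begin{equation}\label{equ:baseC}
Z\le E+\frac D\xi+\frac{\xi C}2 .
\end{equation}
Next, the power series of the logarithm gives $\ln(1+\eta z)\ge\eta z-z^2(-\eta-\ln(1-\eta))$, and
\[
\frac{-\eta-\ln(1-\eta)}{\eta}=(\xi+\ln\cosh\xi)\coth\xi-1\le\Big(1+\frac\xi2\Big)\Big(1+\frac{\xi^2}3\Big)-1\le\frac{\xi+\xi^2}2 .
\]
Since $1/\eta\le1/\xi+1/3$, \eqref{equ:wealth} yields
\begin{equation}\label{equ:baseV}
Z\le E+\frac D\xi+\frac{\xi V}2+\frac D3+\frac{\xi^2V}2 .
\end{equation}

It remains to choose $m$. Let $S$ stand for $C$ or $V$, and suppose first that $2D<S$.
Define $x\in[0,\sqrt\sigma)$ by $x^2/\sigma=\sqrt{2D/S}$, and take $m=\max\{1,\lfloor x\rfloor\}$.
Then $|m-x|\le1$ and $m+x\le3m$, so
\[
\frac D{\xi_m}+\frac{\xi_mS}2=\sqrt{2SD}+\frac{S}{2\sigma}\cdot\frac{(m^2-x^2)^2}{m^2}\le\sqrt{2SD}+\frac{9S}{2\sigma}.
\]
Moreover $\xi_m\le\max\{\sqrt{2D/S},1/\sigma\}$, so $\xi_m^2S/2\le D+S/(2\sigma^2)$.
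Substituting in \eqref{equ:baseC} or \eqref{equ:baseV} gives the corresponding claim.
If $2D\ge C$, then $Z\le C\le\sqrt{2CD}$.
If $2D\ge V$, then \eqref{equ:baseV} with $\xi=1$ gives $Z\le E+\frac43D+V$, and $V\le\sqrt{2VD}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|y_{t,j}|\le1$ and $\vP_t\cdot\vy_t=\vp_t\cdot\vr_t=0$. So Lemma~\ref{lem:master} gives, for every level $j$,
\begin{equation}\label{equ:level}
\sum_tf_j(y_{t,j})\le K\sigma_j ,
\end{equation}
where the sum is over the rounds up to $T$ on which $j$ is active.
The rest of the proof uses nothing else about the master.

Fix $j$ and write $\sigma=\sigma_j$ and $b=1+1/\sigma\le1.04$.
Concavity of $f_j$ gives $b\,\vpi^j_t\cdot\vz^j_t\le f_j(y_{t,j})$.
Thus Lemma~\ref{lem:base} applies with $E_0=K\sigma/b$, and $E\le bE\le(K+2)\sigma$.
The level is inactive on fewer than $\sigma$ rounds, and on the other rounds $r_{t,i}=bz^j_{t,i}+\phi(r_{t,i})/\sigma$. Hence
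\[
R(\vu)\le\sigma+H/\sigma+bZ .
\]
(If the level is never active, then $Z=0$ and the bounds of Lemma~\ref{lem:base} are trivial.)
We first insert the bound on $Z$ in terms of $V$, using $b\sqrt{2VD}\le\sqrt{2VD}+(D+V/2)/\sigma$ and $V\le H$.
We then insert the bound in terms of $C$, using $bZ\le Z+C/\sigma$ and $H\le C$. This gives, for every $j\ge1$,
\[
R(\vu)\le\sqrt{2VD}+2D+\frac{7H}{\sigma_j}+\kappa\sigma_j,\qquad\quad
R(\vu)\le\sqrt{2CD}+\frac{7C}{\sigma_j}+\kappa\sigma_j .
\]

Let $S$ stand for $H$ or $C$, and put $s=\sqrt{7S/\kappa}$.
If $s\ge5$, then some $\sigma_j$ lies in $[s/5,5s]$, and for it $7S/\sigma_j+\kappa\sigma_j\le5.2\sqrt{7\kappa S}\le14\sqrt{\kappa S}$.
If $s<5$ and $S=H$, then $j=1$ gives $7H/25+25\kappa\le\sqrt{\kappa H}+25\kappa$.
If $s<5$ and $S=C$, then $R(\vu)\le C\le2\sqrt{\kappa C}$.
This proves \eqref{equ:second} and \eqref{equ:first}.

Finally, for $a=2$ we have $K\le\sum_{n\ge2}(3n^{-2}+2n^{-2}\ln n+n^{-4})<1.94+1.88+0.09<4$.
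For general $a$, comparison with $\int_1^\infty x^{-a}(1+\ln x)\,dx=(a-1)^{-1}+(a-1)^{-2}$ gives the stated order of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sleeping}]
The proof above uses only that $\vr_t\in[-1,1]^N$ and that $\vr_t$ is orthogonal to $\bar\vp_t=\sum_jP_{t,j}\vpi^j_t$.
Both remain true, since $\bar\vp_t\cdot\vr_t$ is a multiple of $\sum_ip_{t,i}(\hl_t-\ell_{t,i})=0$.
\end{proof}

As written, the algorithm stores $O(N\sqrt t)$ weights. Most of them can be discarded.
Let $m_0$ be a positive integer with $m_0^2\ge\max_i\ln(1/q_i)$, so that $m_0^2\ge D$, and keep only the rates with $m\le m_0$.
Whenever the proof of Lemma~\ref{lem:base} chooses $m>m_0$, we have $\xi_{m_0}^2S\le2D$ and $D/\xi_{m_0}\le\sigma$.
Choosing $m_0$ instead therefore adds at most $\sigma$ to the bounds of the lemma.
So Theorem~\ref{thm:main} holds with $\kappa=K+5$, and with a uniform prior $O(N\sqrt{\ln N}\ln t)$ weights suffice.

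\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
With two experts, the adversary can choose any value $x_t=\ell_{t,1}-\ell_{t,2}\in[-1,1]$. Then
\[
r_{t,1}=-p_{t,2}x_t,\qquad r_{t,2}=x_t+r_{t,1}.
\]
For a continuation of a loss sequence, $\Delta$ denotes the increase of a quantity during the continuation.
The following lemma describes one phase of the adversary's strategy.

\begin{lemma}\label{lem:phase}
Let $A\ge1$ be an integer, let $n\ge12A$ be an even integer, and let $\theta\ge1/n$ and $\delta=e^{-42A^2}$.
Suppose an algorithm ensures $R_{t,2}\le A\sqrt t$ for all $t\le2n^2$.
Then any loss sequence of length $t_0\le n^2$ with $R_{t_0,2}\ge-n$ has a continuation of at most $n^2$ rounds with
\[
\Delta R_1\ge\theta\,\Delta V_1+\delta/\theta\qquad\text{and}\qquad\Delta R_2\ge-n .
\]
\end{lemma}
\begin{proof}
Along a continuation, let $X$ be the sum of the new values $x_t$, and let $U=\delta-\theta\,\Delta R_1+\theta^2\Delta V_1$.
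Since $\Delta R_2=X+\Delta R_1$, it suffices to reach $U\le0$ and $X\ge-n$ within $n^2$ rounds.
Assume that this is impossible.

Draw $n^2$ independent uniform signs and use them as the values $x_t$.
Let $\tau$ be the first step at which $U\ge\frac14$, or $X=-n$, or all the signs have been used.
By assumption, $U>0$ up to and including step $\tau$.

Consider a state before $\tau$, so that $U<\frac14$ and $X\ge-n+1$.
Let $b$ be $\theta$ times the weight that the player is about to give to expert~2.
A round with value $x$ changes $U$ by $bx+b^2x^2$.
If $b\ge\frac12$, the legal value $x=-1/(2b)$ would lower $U$ by $\frac14$ and keep $X\ge-n$, contrary to the assumption.
So $b<\frac12$, and for a uniform sign $x$,
\[
\E\,e^{-4(bx+b^2)}=e^{-4b^2}\cosh(4b)\ge e^{-4b^2}(1+8b^2)\ge1,
\]
because $e^s\le1+2s$ on $[0,1]$.
Thus $1-e^{-4U}$, stopped at $\tau$, is a nonnegative supermartingale with initial value at most $4\delta$. Therefore
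\[
\Pr\big[U_\tau\ge\tfrac14\big]\le\frac{4\delta}{1-e^{-1}}<7\delta .
\]

Now consider the full walk of $n^2$ signs.
By Hoeffding's maximal inequality, it stays above $-n$ with probability at least $1-e^{-1/2}>\frac13$.
For even $\nu$ and an integer $s\in[0,\nu/8]$, a Binomial$(\nu,\frac12)$ variable is at least $\nu/2+s$
with probability at least $\frac1{15}e^{-16s^2/\nu}$ \citep[Proposition~7.3.2]{MV08}.
With $\nu=n^2$ and $s=3An/2$, the walk ends at or above $3An$ with probability at least $\frac1{15}e^{-36A^2}$.
Both events are increasing in the signs, so they are nonnegatively correlated \citep{H60}.
They occur together with probability at least $\frac1{45}e^{-36A^2}>7\delta$.

Hence some choice of signs satisfies both events and has $U_\tau<\frac14$.
For this choice $\tau=n^2$ and $\Delta R_1\ge-U_\tau/\theta>-n/4$.
The final regret to expert~2 is then at least $-n+3An-n/4>A\sqrt{2n^2}$, a contradiction.
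\end{proof}

We apply the lemma in consecutive phases $k=k_0,k_0+1,\ldots$, with $n=2^k$ and $2^{k_0}\ge12A$, starting from the empty sequence.
Before phase $k$, at most $\sum_{k'<k}4^{k'}\le n^2/3$ rounds have been played,
and the regret to expert~2 is at least $-\sum_{k'<k}2^{k'}\ge-n$.
So the lemma applies in every phase, with any $\theta\ge2^{-k}$.

\begin{proof}[Proof of part 1]
Suppose such an algorithm exists.
Since $H_{t,2}\le t$, we can enlarge $A$ to an integer for which also $R_{t,2}\le A\sqrt t$ for all $t$.
Let $S_k$ and $W_k$ be the values of $\sqrt{1+H_{t,1}}$ and $A\sqrt{1+H_{t,1}}-R_{t,1}$ at the start of phase $k$.
Then $W_k\ge0$, $1\le S_k\le2^k$ and $S_k\le S_{k+1}$.
In phase $k$ use
\[
\theta=\frac{A(k+1)}{2S_k}\ge2^{-k}.
\]
With $a=1$ we have $g(4^{-k})\le k+1$.
Treating $|r|\ge4^{-k}$ and $|r|<4^{-k}$ separately gives $\phi(r)\le(k+1)(r^2+16^{-k})$.
So in this phase $\Delta H_1\le(k+1)(\Delta V_1+4^{-k})$, and
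\[
A(S_{k+1}-S_k)\le\frac{A\,\Delta H_1}{2S_k}\le\theta(\Delta V_1+4^{-k}).
\]
Lemma~\ref{lem:phase} now gives $W_{k+1}\le W_k+\theta4^{-k}-\delta/\theta$. Hence
\[
0\le\frac{W_{k+1}}{S_{k+1}}\le\frac{W_{k+1}}{S_k}\le\frac{W_k}{S_k}+\frac{A(k+1)}{2\cdot4^k}-\frac{2\delta}{A(k+1)} .
\]
The terms $(k+1)4^{-k}$ are summable and the terms $1/(k+1)$ are not.
So $W_k/S_k$ eventually becomes negative, a contradiction.
\end{proof}

\begin{proof}[Proof of part 2]
The claim is that $\Lambda\ge4(m\delta-1)$.
If $2^m<12A$, then $m\delta<1$ and there is nothing to prove.
Otherwise run the $m$ phases $k=m,\ldots,2m-1$, all with $\theta=2^{-m}$.
Each has $2n^2\le T$, and $\sqrt T=\theta^{-2}$. At the final time $t\le T$,
\[
\theta V_{t,1}+\frac{m\delta}\theta\le R_{t,1}\le\sqrt{\Lambda(V_{t,1}+\theta^{-2})}\le\theta V_{t,1}+\frac1\theta+\frac\Lambda{4\theta}.
\]
Rearranging gives the claim.
\end{proof}

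\begin{proof}[Proof of part 3]
Fix $s>0$ and $T\ge s^2$, and draw independent uniform signs $\epsilon_{t,i}$.
Call expert $i$ \emph{heavy} on round $t$ if $p_{t,i}>N^{-1/2}$.
Give heavy experts loss $\frac12$, and give every other expert loss $(1-\epsilon_{t,i})/2$.
Then $\E(\hl_t-\frac12)^2\le\frac14N^{-1/2}$, and at most $T\sqrt N$ experts are ever heavy.

Let $\vu$ be uniform on the experts that are never heavy and have $\sum_t\epsilon_{t,i}\ge s\sqrt T$,
and let $\alpha_T=\Pr[\sum_t\epsilon_{t,1}\ge s\sqrt T]>0$.
As $N\to\infty$, the following hold in probability:
the fraction of such experts tends to $\alpha_T$, and $r_{t,i}-\epsilon_{t,i}/2\to0$ uniformly over them.
Thus $D\to\ln(1/\alpha_T)$, $V\to T/4$ and $R(\vu)\ge s\sqrt T/2-o(1)$.
The supposed guarantee then implies
\[
s\le\beta\sqrt{\ln(1/\alpha_T)}+2c+\frac{2c\ln(1/\alpha_T)}{\sqrt T}.
\]
As $T\to\infty$, $\alpha_T$ tends to the standard Gaussian tail at $s$, which is $e^{-(1+o(1))s^2/2}$ for large $s$.
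Dividing by $s$ and letting $s\to\infty$ gives $\beta\ge\sqrt2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
\begin{proof}
Keep the levels, the scales $\sigma_j=25^j$, the activation times and the base learners of Algorithm~\ref{alg:LH}, now with the new $\phi$.
We change only the rule for $\vP_t$.
By the proof of Theorem~\ref{thm:main}, it suffices to establish \eqref{equ:level} with $25(K+\ln M)$ in place of $K$.

Block $n$ consists of the levels $j$ with $(n-1)M<j\le nM$, and it is active when its first level is.
Give it the scale $\bar\sigma_n=25^{(n-1)M+2}$ and the function $\bar f_n(x)=x-\phi(x)/\bar\sigma_n$.
These scales satisfy \eqref{equ:general}.
For a level $j$ in block $n$, let $\epsilon_j=\bar\sigma_n/(25\sigma_j)\in(25^{-M},1]$.
Let $x_{t,j}=\epsilon_jy_{t,j}$ if $j$ is active on round $t$, and $x_{t,j}=0$ otherwise.
Define a distribution on the $M$ levels of the block by
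\[
\nu_{t,j}\propto\prod_{\tau<t}\big(1+\bar f_n(x_{\tau,j})/\bar\sigma_n\big),
\]
and let $\bar y_{t,n}=\sum_j\nu_{t,j}x_{t,j}$.

Run the master of Lemma~\ref{lem:master} on the active blocks, with scales $\bar\sigma_n$ and inputs $\bar y_{t,n}$, and let $\bar\vP_t$ be its output.
For an active level $j$ in block $n$, set $P_{t,j}\propto\bar P_{t,n}\nu_{t,j}\epsilon_j$.
Then $\sum_jP_{t,j}y_{t,j}=\vp_t\cdot\vr_t=0$ implies $\sum_n\bar P_{t,n}\bar y_{t,n}=0$.
So Lemma~\ref{lem:master} gives $\sum_t\bar f_n(\bar y_{t,n})\le K\bar\sigma_n$.

The total unnormalized weight of block $n$ starts at $M$.
By concavity of $\bar f_n$, round $t$ multiplies it by at most $\exp(\bar f_n(\bar y_{t,n})/\bar\sigma_n)$.
So it never exceeds $Me^K$.
Using $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, together with $\bar f_n(x)^2\le2x^2$, we get for each level $j$ of the block
\[
\sum_t\Big(x_{t,j}-\frac{\phi(x_{t,j})+2x_{t,j}^2}{\bar\sigma_n}\Big)\le(K+\ln M)\bar\sigma_n .
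\]
By Lemma~\ref{lem:phi}, $\phi(\epsilon_jy)\le\epsilon_j^2g(25^{-M})\phi(y)\le5\epsilon_j^2\phi(y)$ and $y^2\le\phi(y)$.
Dividing by $\epsilon_j$ and using $\bar\sigma_n/\epsilon_j=25\sigma_j$ gives
\[
\sum_tf_j(y_{t,j})\le\sum_t\Big(y_{t,j}-\frac{7\phi(y_{t,j})}{25\sigma_j}\Big)\le25(K+\ln M)\sigma_j,
\]
where the sums are over the rounds on which $j$ is active. This is the required bound.
\end{proof}

\end{document}
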